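\documentclass[aps,prx,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Finite-Temperature Scrambling from Two Sum Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the large-$N$ formula for the averaged out-of-time-ordered commutator (OTOC) of two bounded, traceless, commuting observables evolving under a Hamiltonian from the Gaussian unitary ensemble. At any fixed time and non-zero temperature, both the error and the variance are $O(1/N)$, where $N$ is the Hilbert space dimension. The formula is that of Vijay and Vishwanath, with a necessary correction to one term, which is present only when the product of the observables has non-zero trace. The average over eigenvectors follows from a fourth-moment bound and two uses of the completeness relation, without diagrams, Weingarten functions or free probability. This step applies to every spectrum, with an error that is uniform in time and temperature. It also gives a power-law bound on the saturation of the large-$N$ OTOC in unitarily invariant ensembles whose limiting density of states has bounded variation.
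\end{abstract}
\maketitle

Unitary evolution causes observables that initially commute to stop commuting. A standard measure of this scrambling is the out-of-time-ordered commutator (OTOC) \cite{Larkin,MSS},
\begin{align}
C_{\beta}(t)=\frac12\Big\langle\big|[V(t),W]\big|^{2}\Big\rangle_{\beta},\qquad V(t)=e^{-iHt}Ve^{iHt},
\end{align}
where $\langle\cdots\rangle_\beta$ is the expectation in the Gibbs state $\rho=e^{-\beta H}/\Tr e^{-\beta H}$. When $H$ is a large random matrix, the OTOC can be found in closed form. For the Gaussian unitary ensemble (GUE), Cotler \emph{et al.}~\cite{Cotler} treated infinite temperature by selecting the leading terms of a Haar integral with $(4!)^2$ contributions. Vijay and Vishwanath \cite{VV} summed planar Wick contractions to obtain a formula for all temperatures and for overlapping operators. That formula is the subject of this paper.

Two other routes to it are now available. One uses local laws for products of resolvents, which cover all Wigner matrices \cite{CES,CEH}. The shorter one combines Voiculescu's asymptotic freeness theorem \cite{Voiculescu} with a sum over non-crossing partitions \cite{NS}; see Refs.~\cite{Bellitti,Fava} for applications to OTOCs. The work then lies in the freeness theorem, whose standard proofs use a genus expansion, the asymptotics of Weingarten functions, or Schwinger--Dyson equations together with the factorization of traces \cite{NS,AGZ}.

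We show that the OTOC needs none of these tools. In the energy eigenbasis, an averaged product of four matrix elements depends only on which indices coincide. A crude bound disposes of the terms with two or more coincidences. Each remaining average is then the only unknown in a sum rule supplied by completeness, and can be read off. The argument treats disjoint and overlapping operators together, and it handles time-ordered and out-of-time-ordered correlators at once. Since the energies play no part in it, there is no series in $t$ or $\beta$ to resum. To reach the GUE theorem we quote only the semicircle law, in a quantitative form, and the Gaussian Poincar\'e inequality. Neither is used in the average over eigenvectors.

The closest earlier work is on eigenstate thermalization. We take the idea of sorting terms by repeated indices from Foini and Kurchan \cite{FK}. The leading terms in our Lemma~\ref{lem:loop} are their ``loop'' and ``cactus'' terms, whose relation to free cumulants is known \cite{Maillard,PFK}. Fixing Haar integrals by symmetry and unitarity is also an old idea \cite{Samuel,AubertLam}. Anderson and Farrell \cite{AF} derived asymptotic freeness from signed permutation symmetry and moment bounds, through a combinatorial estimate. Our contribution is the short derivation that results from applying the sum rules directly to matrix elements of the observables, where they decouple.

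Section~\ref{sec:gue} states the GUE theorem. One term printed in Ref.~\cite{VV} is incorrect when $\Tr(VW)\neq0$, so we prove the corrected formula and explain the discrepancy. Section~\ref{sec:sym} gives the result for an arbitrary spectrum, and Sec.~\ref{sec:other} treats two related correlators. The complete proof of the GUE theorem is in Appendices~\ref{app:vectors} and~\ref{app:values}.

\section{The OTOC of a GUE Hamiltonian}\label{sec:gue}

Throughout, $N\ge4$, $\tau=N^{-1}\Tr$, and an overline denotes an ensemble average. The operators $V$ and $W$ are deterministic, Hermitian and traceless, and are normalized so that $\|V\|,\|W\|\le1$. We abbreviate
\begin{align}
C_\infty=\tau(V^2)\tau(W^2),\qquad \Delta=\tau(V^2W^2)-C_\infty,\qquad q=\tau(VW)^2 .
\end{align}
The GUE has probability density proportional to $\exp(-N\Tr H^2/2J^2)$. Its limiting density of states is the semicircle $\varrho_{\rm sc}$ on $[-2J,2J]$, and we set
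\begin{align}\label{eq:fF}
f(z)=\int dE\,\varrho_{\rm sc}(E)\,e^{-zE}=\frac{I_1(2Jz)}{Jz}=\sum_{k\ge0}\frac{(Jz)^{2k}}{k!\,(k+1)!},
\qquad F(z,w)=f(z+w)-f(z)f(w).
\end{align}

\subsection{The Large-$N$ Formula}

\begin{theorem}\label{thm:gue}
Let $H$ be drawn from the GUE, and let $V,W$ be as above, with $[V,W]=0$. For $0\le\beta<\infty$ and real $t$,
\begin{align}\label{eq:main}
\overline{C_\beta(t)}={}&\tau(V^2)\tau(W^2)\left[1-f(it)^2\right]
+\tau(V^2W^2)\,f(it)^2\left[1-f(it)\,\frac{\re f(\beta+it)}{f(\beta)}\right]\nonumber\\
&-\tau(VW)^2\,\frac{f(it)}{f(\beta)}\,\re\Big\{f(it)F(\beta+it,it)+f(\beta+it)F(it,it)\Big\}+O(N^{-1}).
\end{align}
The implied constant depends only on an upper bound for $J\beta$ and $J|t|$. Moreover,
\begin{align}\label{eq:var}
\Var C_\beta(t)\le \frac{16J^2(\beta+2|t|)^2}{N}.
\end{align}
\end{theorem}

Consider the leading term of Eq.~(\ref{eq:main}). Its Taylor expansion at early times is
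\begin{align}
\frac{J^2t^2}{2}\Big[2C_\infty+(1+\mu)\,\tau(V^2W^2)+(1+3\mu)\,q\Big]+O(J^4t^4),\qquad \mu=\frac{f''(\beta)}{J^2f(\beta)} .
\end{align}
At late times it approaches $C_\infty$, at a rate set by the Bessel asymptotics
\begin{align}
f(it)=-\pi^{-1/2}(Jt)^{-3/2}\cos(2Jt+\pi/4)+O\big((Jt)^{-5/2}\big).
\end{align}
The ratio $f(\beta+it)/f(\beta)$ equals $f(it)$ at $\beta=0$ and tends to $e^{2iJt}$ as $\beta\to\infty$. Substituting these values gives Table~\ref{tab}.

\begin{table}[h]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}
\hline
Operators & $\beta=0$ & Decay & $\beta\to\infty$ & Decay\\
\hline\hline
Disjoint supports & $C_\infty f_1^4$ & $t^{-6}$ & $C_\infty f_1^3\cos 2Jt$ & $t^{-9/2}$\\
$VW=0$ & $C_\infty f_1^2$ & $t^{-3}$ & $C_\infty f_1^2$ & $t^{-3}$\\
$q=0$, $\Delta\ne0$ & $-\Delta f_1^2$ & $t^{-3}$ & $-\Delta f_1^2$ & $t^{-3}$\\
$V=W$, $V^2=1$ & $2f_1^2f_2-f_1^4$ & $t^{-9/2}$ & $f_1^2\cos4Jt+f_1(f_2-f_1^2)\cos2Jt$ & $t^{-3}$\\
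\hline
\end{tabular}
\caption{{\bf Saturation of the OTOC.} The entries are $C_\infty-\overline{C_\beta(t)}$ and the decay of its envelope, with $f_1=f(it)$ and $f_2=f(2it)$. The limit $N\to\infty$ is taken first and $t\to\infty$ last. The first three rows agree with Ref.~\cite{VV}. The last row replaces the powers $t^{-4}$ and $t^{-5/2}$ given there.}\label{tab}
\end{table}

\subsection{Comparison with Earlier Formulas}

Set $J=1$. The function $F$ in Eq.~(\ref{eq:fF}) can be written as
\begin{align}
F(z,w)=\frac12\int dx\,dy\,\varrho_{\rm sc}(x)\varrho_{\rm sc}(y)\,(e^{-zx}-e^{-zy})(e^{-wx}-e^{-wy}).
\end{align}
The formula of Ref.~\cite{VV} is Eq.~(\ref{eq:main}) with the factor $1/2$ replaced by $(x-y)^{-2}$ under this integral.\footnote{Its main text also has one Bessel argument $2\beta J+iJt$ where its appendix has $2\beta J+2iJt$. We compare with the appendix.} The two formulas coincide when $\Tr(VW)=0$.

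The difference comes from the diagrams that connect two opposite strings of $H$'s. Reference~\cite{VV} sums over the position of one connecting line without excluding others, so a diagram with $k$ such lines is counted $k$ times. For a direct test, take $V=W$ with $V^2=1$. Then $\overline{\tau(H^2VWH^2VW)}=\overline{\tau(H^4)}\to2$, whereas that counting gives $3$. For the same operators at $\beta=0$, Eq.~(\ref{eq:main}) gives $4t^2-\frac{17}{3}t^4+\cdots$, while Ref.~\cite{VV} gives $4t^2-\frac{37}{6}t^4+\cdots$.

The correct function $F$ already appears in Eq.~(2.12) of the preprint \cite{CEH}, although the $\tau(VW)^2$ term is printed there with the opposite sign. The same example settles the sign. We have $[V(t),V]=-2it(H-VHV)+O(t^2)$, so the coefficient of $t^2$ in $\overline{C_0(t)}$ is exactly $4$. The opposite sign would make it zero.

\section{Scrambling with an Arbitrary Spectrum}\label{sec:sym}

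Suppose that the distribution of $H$ is invariant under $H\to UHU^\dagger$ for every unitary $U$. Conjugating by an independent Haar unitary shows that we may take $H=\sum_aE_a\ket{a}\!\bra{a}$, where the orthonormal basis $\{\ket a\}$ is Haar distributed and independent of the energies. We can therefore average over the basis with the energies held fixed. The result depends on the spectrum through
\begin{align}
\phi_t=\tau(e^{-iHt}),\qquad \gamma_t=\Tr(\rho\, e^{-iHt}),
\end{align}
both of which lie in the closed unit disk.

\begin{theorem}\label{thm:haar}
Let $H$ have arbitrary fixed energies and a Haar-distributed eigenbasis. Let $V,W$ be traceless Hermitian operators of norm at most one, not necessarily commuting. Then
\begin{align}\label{eq:haar}
\overline{C_\beta(t)}=C_\infty+\Delta\,|\phi_t|^2-\re G+O(N^{-1}),
\end{align}
where
\begin{align}\label{eq:G}
G=\big[\tau(VWVW)-2q\big]\,\gamma_t\,\phi_t\,(\phi_t^*)^2+q\,\gamma_{2t}\,(\phi_t^*)^2+q\,\gamma_t\,\phi_t\,\phi_{2t}^* .
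\end{align}
The implied constant is absolute. In particular, it does not depend on $t$, $\beta$ or the energies.
\end{theorem}

This is proved in Appendix~\ref{app:vectors}. Equation~(\ref{eq:main}) is the case in which $\phi$ and $\gamma$ take their semicircle values, a substitution that we justify in Appendix~\ref{app:values}.

Since $|\Delta|\le1$, $q\le1$ and $|\tau(VWVW)|\le 1$, Theorem~\ref{thm:haar} bounds $|C_\infty-\overline{C_\beta(t)}|$ by $5|\phi_t|^2+|\phi_t\phi_{2t}|+O(N^{-1})$. Now take any unitarily invariant ensemble whose eigenvalue distribution converges weakly, in probability, to a density $\varrho$ with Fourier transform $\hat\varrho$. Bounded convergence gives, at every temperature,
\begin{align}\label{eq:saturation}
\limsup_{N\to\infty}\big|C_\infty-\overline{C_\beta(t)}\big|\le5\,|\hat\varrho(t)|^2+|\hat\varrho(t)\,\hat\varrho(2t)| .
\end{align}
If $\varrho$ has bounded variation, one integration by parts shows that the right side is $O(t^{-2})$.

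More precisely, suppose that $\varrho(E)=(4J^2-E^2)^\alpha h(E)$ on its support $[-2J,2J]$, with $\alpha>0$ and $h$ smooth and positive on that interval. The standard endpoint estimate for Fourier integrals \cite{Erdelyi} is $\hat\varrho(t)=O(t^{-1-\alpha})$, so the right side of Eq.~(\ref{eq:saturation}) is $O(t^{-2-2\alpha})$. For these densities this improves the bound $t^{-2}|\varrho'(2J-t^{-1})|\asymp t^{-1-\alpha}$ of Ref.~\cite{VV}.

\section{Related Correlation Functions}\label{sec:other}

Reference~\cite{VV} also considers a commutator--anticommutator correlator and a correlator spread around the thermal circle,
\begin{align}
D_\beta(t)=\frac12\Big\langle[V(t),W]\{V(t),W\}\Big\rangle_\beta,\qquad
R_\beta(t)=\Tr\Big[\big(\rho^{1/4}V(t)\rho^{1/4}W\big)^2\Big].
\end{align}
The same eigenvector average gives both, as shown in Appendix~\ref{app:other}. Under the assumptions of Theorem~\ref{thm:gue}, and with $z=\beta/4+it$,
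\begin{align}
\overline{D_\beta(t)}&=i\im G_{\rm sc}+O(N^{-1}),\label{eq:D}\\
\overline{R_\beta(t)}&=\frac{[\tau(V^2W^2)-2q]\,|f(z)|^4+2q\re\{f(2z)f(z^*)^2\}}{f(\beta)}+O(N^{-1}).\label{eq:R}
\end{align}
Here $G_{\rm sc}$ is Eq.~(\ref{eq:G}) evaluated at $\phi_t=f(it)$ and $\gamma_t=f(\beta+it)/f(\beta)$. For disjoint operators $q=0$, and we recover the time dependence $|f(\beta/4+it)|^4$ found in Ref.~\cite{VV}.

\appendix

\section{Details of the Average over Eigenvectors}\label{app:vectors}

In this appendix the overline is the average over the Haar basis, $X_{ab}=\bra aX\ket b$ for a deterministic operator $X$, and all implied constants are absolute. Permuting the basis vectors does not change their joint distribution. In particular, $\overline{X_{aa}}=\tau(X)$. We begin with the familiar fact that matrix elements fluctuate on the scale $N^{-1/2}$.

\begin{lemma}\label{lem:size}
If $\|X\|\le1$, then $\overline{|X_{ab}-\tau(X)\delta_{ab}|^4}=O(N^{-2})$ for all $a,b$.
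\end{lemma}

\begin{proof}
Subtracting the trace, taking Hermitian and anti-Hermitian parts and rescaling, we may assume that $X$ is Hermitian and traceless, with eigenvalues $|x_n|\le1$. A uniform unit vector can be written as $\psi=g/|g|$, where $g$ is a standard complex Gaussian vector and $|g|$ is independent of $\psi$. In the eigenbasis of $X$,
\begin{align*}
|g|^2\bra\psi X\ket\psi=\sum_nx_n\big(|g_n|^2-1\big).
\end{align*}
The summands are independent and centered, with bounded fourth moments, so the sum has fourth moment $O(N^2)$. Since $\overline{|g|^8}\ge N^4$, the fourth moment of $\bra\psi X\ket\psi$ is $O(N^{-2})$. This covers $a=b$. For $a\ne b$, use $X_{ab}=\frac12\sum_{\omega^4=1}\omega^*\bra{\psi_\omega}X\ket{\psi_\omega}$, where each $\ket{\psi_\omega}=(\ket a+\omega\ket b)/\sqrt2$ is a uniform unit vector.
\end{proof}

Applying the Cauchy--Schwarz inequality to the covariance of two diagonal elements, we obtain
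\begin{align}\label{eq:diag}
\overline{P_{aa}Q_{aa}}=\tau(P)\tau(Q)+O(N^{-1})\qquad(\|P\|,\|Q\|\le1).
\end{align}

\begin{lemma}\label{lem:loop}
Let $X,Y,Z,T$ be traceless, with norm at most one. Put $s=\tau(XY)\tau(ZT)$, $s'=\tau(YZ)\tau(TX)$ and $\kappa=\tau(XYZT)-s-s'$. Then
\begin{align}\label{eq:loop}
m_{abcd}\equiv\overline{X_{ab}Y_{bc}Z_{cd}T_{da}}=\frac{\kappa}{N^3}+\frac{s\,\delta_{ac}+s'\,\delta_{bd}}{N^2}+r_{abcd},
\end{align}
where the sum of $|r_{abcd}|$ over any three indices, with the fourth fixed, is $O(N^{-1})$.
\end{lemma}

\begin{proof}
By permutation symmetry, $m_{abcd}$ depends only on which indices coincide. We distinguish cases by the number of distinct values among $a,b,c,d$.

\emph{At most two values.} Lemma~\ref{lem:size} and H\"older's inequality give $m_{abcd}=O(N^{-2})$ for all indices. Hence $r_{abcd}=O(N^{-2})$.

\emph{Three values.} The repeated index, say $n$, cuts the cyclic product into two closed chains. Hold $n$ fixed and sum freely over the other two indices. By completeness, the sum is $\overline{P_{nn}Q_{nn}}$, where $P$ and $Q$ are the operator products along the two chains. This is the first sum rule. For example,
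\begin{align}
\sum_{b,d}m_{nbnd}=\overline{(XY)_{nn}(ZT)_{nn}},\qquad
\sum_{c,d}m_{nncd}=\overline{X_{nn}(YZT)_{nn}} .
\end{align}
In such a sum, $(N-1)(N-2)$ terms equal the average we want. The other $O(N)$ terms total $O(N^{-1})$. Thus Eq.~(\ref{eq:diag}) gives
\begin{align*}
m_{abcd}=N^{-2}\tau(P)\tau(Q)+O(N^{-3}).
\end{align*}
The product $\tau(P)\tau(Q)$ is $s$ if $a=c$ and $s'$ if $b=d$. For the other four coincidences it vanishes, because one chain is a single traceless operator. Hence $r_{abcd}=O(N^{-3})$.

\emph{Four values.} Completeness gives the second sum rule,
\begin{align}
\sum_{b,c,d}m_{abcd}=\overline{(XYZT)_{aa}}=\tau(XYZT).
\end{align}
By the previous cases, the terms with a repeated index total $s+s'+O(N^{-1})$. The remaining $(N-1)(N-2)(N-3)$ terms are equal, so each is $\kappa N^{-3}+O(N^{-4})$. Hence $r_{abcd}=O(N^{-4})$.

With one index fixed, the three cases contain $O(N)$, $O(N^2)$ and $O(N^3)$ terms. Each case therefore contributes $O(N^{-1})$ to the sum of $|r_{abcd}|$.
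\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:haar}]
Let $A_1,\dots,A_4$ be functions of $H$, with $\Tr|A_1|\le1$ and $\|A_2\|,\|A_3\|,\|A_4\|\le1$. They are diagonal in the basis $\{\ket a\}$, with non-random entries. Multiply Eq.~(\ref{eq:loop}) by $(A_1)_{aa}(A_2)_{bb}(A_3)_{cc}(A_4)_{dd}$ and sum:
\begin{align}
\overline{\Tr(A_1XA_2YA_3ZA_4T)}={}&\kappa\,\Tr(A_1)\,\tau(A_2)\tau(A_3)\tau(A_4)+s\,\Tr(A_1A_3)\,\tau(A_2)\tau(A_4)\nonumber\\
&+s'\,\Tr(A_1)\,\tau(A_3)\tau(A_2A_4)+O(N^{-1}).
\end{align}
Write $u=e^{-iHt}$. For $(X,Y,Z,T)=(V,W,V,W)$ we have $s=s'=q$, and the choice $(A_1,\dots,A_4)=(\rho u,u^\dagger,u,u^\dagger)$ gives
\begin{align}\label{eq:oto}
\overline{\langle V(t)WV(t)W\rangle_\beta}=G+O(N^{-1}).
\end{align}
For $(V,W,W,V)$ and $(W,V,V,W)$ we have $s'=C_\infty$ and $\kappa+s=\Delta$. The respective choices $(\rho,u^\dagger,1,u)$ and $(\rho,u,1,u^\dagger)$ show that
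\begin{align}\label{eq:to}
\overline{\langle V(t)W^2V(t)\rangle_\beta}\quad\text{and}\quad\overline{\langle WV(t)^2W\rangle_\beta}\quad\text{both equal}\quad C_\infty+\Delta|\phi_t|^2+O(N^{-1}).
\end{align}
The theorem follows on inserting these values into
\[
C_\beta(t)=\tfrac12\langle V(t)W^2V(t)\rangle_\beta+\tfrac12\langle WV(t)^2W\rangle_\beta-\re\langle V(t)WV(t)W\rangle_\beta.\qedhere
\]
\end{proof}

\section{Details of the GUE Limit and the Variance}\label{app:values}

We now prove Theorem~\ref{thm:gue}. Rescale so that $J=1$, and let $f_N(z)=\tau(e^{-zH})$. We quote two standard facts. The first is the Laplace transform of the mean GUE density of states \cite{HT}: for complex $z$,
\begin{align}\label{eq:HT}
\overline{f_N(z)}=e^{z^2/2N}\sum_{k\ge0}\frac{z^{2k}}{k!\,(k+1)!}\prod_{j=1}^{k}\Big(1-\frac jN\Big).
\end{align}
The product differs from $1$ by at most $k(k+1)/2N$, so $\overline{f_N(z)}=f(z)+O(N^{-1})$ uniformly for bounded $z$. The second is the Gaussian Poincar\'e inequality \cite{BLM}. For a smooth function $\Phi$ of a GUE matrix it reads
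\begin{align}\label{eq:poincare}
\Var\Phi\le N^{-1}\,\overline{\|\nabla\Phi\|_2^2},
\end{align}
where the gradient and its norm refer to the Hilbert--Schmidt inner product.

\emph{The mean.} Since $\nabla f_N(z)=-zN^{-1}e^{-zH}$, Eq.~(\ref{eq:poincare}) gives $\Var f_N(z)\le|z|^2N^{-2}\,\overline{f_N(2\re z)}$. Together with Eq.~(\ref{eq:HT}), this yields
\begin{align}\label{eq:L1}
\overline{|f_N(z)-f(z)|}=O(N^{-1})
\end{align}
uniformly for bounded $z$. This controls $\phi_t=f_N(it)$. For $\gamma_t=f_N(\beta+it)/f_N(\beta)$, use the identity
\begin{align}\label{eq:ratio}
\gamma_t-\frac{f(\beta+it)}{f(\beta)}=\frac{[f_N(\beta+it)-f(\beta+it)]-\gamma_t\,[f_N(\beta)-f(\beta)]}{f(\beta)} .
\end{align}
As $|\gamma_t|\le1\le f(\beta)$, the mean modulus of this difference is also $O(N^{-1})$.

The leading term of Eq.~(\ref{eq:haar}) is a polynomial with bounded coefficients in $\phi_t,\phi_{2t},\gamma_t,\gamma_{2t}$ and their conjugates. It is therefore Lipschitz when these range over the unit disk. On averaging over the energies, we may replace them by their semicircle values at a cost $O(N^{-1})$. Finally, $f(it)$ is real, and $\tau(VWVW)=\tau(V^2W^2)$ for commuting operators, so
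\begin{align*}
G_{\rm sc}=\tau(V^2W^2)\,\frac{f(\beta+it)}{f(\beta)}\,f(it)^3+q\,\frac{f(it)}{f(\beta)}\Big\{f(it)F(\beta+it,it)+f(\beta+it)F(it,it)\Big\}.
\end{align*}
Equation~(\ref{eq:haar}) now becomes Eq.~(\ref{eq:main}).

\emph{The variance.} Let $\delta$ denote the derivative along a Hermitian direction $B$ with $\|B\|_2=1$, so that $\|B\|\le1$. Duhamel's formula
\begin{align*}
\delta e^{-zH}=-z\int_0^1dx\,e^{-xzH}Be^{-(1-x)zH}
\end{align*}
gives $\|\delta e^{\pm iHt}\|\le|t|$. With H\"older's inequality for traces it also gives $\Tr|\delta e^{-\beta H}|\le\beta\Tr e^{-\beta H}$, and hence $\Tr|\delta\rho|\le2\beta$. The commutator $K=[V(t),W]$ satisfies $\|K\|\le2$ and $\|\delta K\|\le4|t|$. Differentiating $C_\beta(t)=\frac12\Tr(\rho K^\dagger K)$, we find $|\delta C_\beta(t)|\le4\beta+8|t|$. Equation~(\ref{eq:poincare}) then gives Eq.~(\ref{eq:var}), which completes the proof of Theorem~\ref{thm:gue}.\hfill$\square$

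\section{Details for the Related Correlation Functions}\label{app:other}

Expanding the definition of $D_\beta(t)$ gives
\begin{align*}
D_\beta(t)=i\im\langle V(t)WV(t)W\rangle_\beta+\tfrac12\langle V(t)W^2V(t)\rangle_\beta-\tfrac12\langle WV(t)^2W\rangle_\beta .
\end{align*}
Equation~(\ref{eq:D}) follows from Eqs.~(\ref{eq:oto}) and (\ref{eq:to}) and the substitution made in Appendix~\ref{app:values}.

For the thermal circle, let $p_a$ be the Gibbs weights and $y_a=p_a^{1/4}e^{-iE_at}$. The eigenvector average of $R_\beta(t)$ is $\sum y_ay_b^*y_cy_d^*\,m_{abcd}$, with $(X,Y,Z,T)=(V,W,V,W)$. Since $|y_ay_by_cy_d|\le(p_a+p_b+p_c+p_d)/4$, the remainder in Lemma~\ref{lem:loop} contributes $O(N^{-1})$. The other terms give
\begin{align*}
\kappa\,|\xi_1|^4+2q\re\{\xi_2(\xi_1^*)^2\},\qquad \xi_k=\frac{f_N(kz)}{f_N(\beta)^{k/4}},\qquad z=\frac\beta4+it.
\end{align*}
For $k=1,2$, Jensen's inequality gives $|\xi_k|\le1$, and $f(\beta)\ge1$ gives $|f_N(\beta)^{k/4}-f(\beta)^{k/4}|\le|f_N(\beta)-f(\beta)|$. As in Eq.~(\ref{eq:ratio}), we may therefore replace $f_N$ by $f$ at a mean cost $O(N^{-1})$. This proves Eq.~(\ref{eq:R}).

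\begin{thebibliography}{99}
\bibitem{Larkin} A.~I. Larkin and Yu.~N. Ovchinnikov, \emph{Quasiclassical method in the theory of superconductivity}, Sov. Phys. JETP {\bf 28}, 1200 (1969).
\bibitem{MSS} J. Maldacena, S.~H. Shenker, and D. Stanford, \emph{A bound on chaos}, JHEP {\bf 08}, 106 (2016).
\bibitem{Cotler} J. Cotler, N. Hunter-Jones, J. Liu, and B. Yoshida, \emph{Chaos, complexity, and random matrices}, JHEP {\bf 11}, 048 (2017), arXiv:1706.05400.
\bibitem{VV} S. Vijay and A. Vishwanath, \emph{Finite-temperature scrambling of a random Hamiltonian}, arXiv:1803.08483.
\bibitem{CES} G. Cipolloni, L. Erd\H{o}s, and D. Schr\"oder, \emph{Thermalisation for Wigner matrices}, arXiv:2102.09975.
\bibitem{CEH} G. Cipolloni, L. Erd\H{o}s, and J. Henheik, \emph{Out-of-time-ordered correlators for Wigner matrices}, arXiv:2402.17609.
\bibitem{Voiculescu} D. Voiculescu, \emph{Limit laws for random matrices and free products}, Invent. Math. {\bf 104}, 201 (1991).
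\bibitem{NS} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability} (Cambridge University Press, 2006).
\bibitem{Bellitti} M. Bellitti, S. Morampudi, and C.~R. Laumann, \emph{Hamiltonian dynamics of a sum of interacting random matrices}, Phys. Rev. B {\bf 100}, 184201 (2019).
\bibitem{Fava} M. Fava, J. Kurchan, and S. Pappalardi, \emph{Designs via free probability}, arXiv:2308.06200.
\bibitem{AGZ} G.~W. Anderson, A. Guionnet, and O. Zeitouni, \emph{An Introduction to Random Matrices} (Cambridge University Press, 2010).
\bibitem{FK} L. Foini and J. Kurchan, \emph{Eigenstate thermalization hypothesis and out of time order correlators}, Phys. Rev. E {\bf 99}, 042139 (2019).
\bibitem{Maillard} A. Maillard, L. Foini, A. Lage Castellanos, F. Krzakala, M. M\'ezard, and L. Zdeborov\'a, \emph{High-temperature expansions and message passing algorithms}, J. Stat. Mech. (2019) 113301.
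\bibitem{PFK} S. Pappalardi, L. Foini, and J. Kurchan, \emph{Eigenstate thermalization hypothesis and free probability}, Phys. Rev. Lett. {\bf 129}, 170603 (2022).
\bibitem{Samuel} S. Samuel, \emph{$U(N)$ integrals, $1/N$, and the De Wit--'t Hooft anomalies}, J. Math. Phys. {\bf 21}, 2695 (1980).
\bibitem{AubertLam} S. Aubert and C.~S. Lam, \emph{Invariant integration over the unitary group}, J. Math. Phys. {\bf 44}, 6112 (2003).
\bibitem{AF} G.~W. Anderson and B. Farrell, \emph{Asymptotically liberating sequences of random unitary matrices}, Adv. Math. {\bf 255}, 381 (2014), arXiv:1302.5688.
\bibitem{Erdelyi} A. Erd\'elyi, \emph{Asymptotic Expansions} (Dover, 1956), Chap.~2.
\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen, \emph{Random matrices with complex Gaussian entries}, Expo. Math. {\bf 21}, 293 (2003).
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities} (Oxford University Press, 2013), Chap.~3.
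\end{thebibliography}

\end{document}
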